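# Sharp constants for the solvability of a parametric variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coercive quasilinear variational inequalities containing a supremum over a parameter set $P(u)$. The principal part is strongly monotone, the coefficients are pointwise Lipschitz in the parameter, and $P$ is generated by a compact family of norm-Lipschitz maps. Let $L$ be the product of the Lipschitz constants of the principal part and of these maps, divided by the monotonicity constant. All such problems are solvable exactly when $L<1$. Those in which the parameter enters the principal part additively are all solvable exactly when $L\le\sqrt2$, although at $L=\sqrt2$ the operator need not be pseudomonotone.

*Mathematics Subject Classification:* 47J20, 47H10, 35J87.

*Key words and phrases:* parametric variational inequalities, sharp constants, fixed points.

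## 1. Introduction

The existence theory for quasilinear variational inequalities rests largely on pseudomonotonicity ([7], [2]). Inoan and Kolumbán [5] extended it to inequalities in which a supremum is taken over a set $P(u)$ of parameters. They assume that the coefficients satisfy
$$|a_j(p,x,\eta,\xi)-a_j(p',x,\eta,\xi)|\le\theta_j(x)\,d(p,p'),\qquad \theta_j\in L^2(\Omega),$$
and that $P$ is upper semicontinuous for the *weak* topology of $H^1_0(\Omega)$. The second requirement excludes even the parameter $\int_\Omega|\nabla u|^2$.

We determine how far it can be replaced by a Lipschitz condition in norm, with constant $\ell$ (hypothesis (H7′) below). Suppose that the problem is coercive and that its principal part is strongly monotone with constant $m$. Put $L=\ell\|(\theta_1,\dots,\theta_n)\|_{L^2}/m$.

- A solution exists if $L<1$, and there is a one-dimensional counterexample with $L=1$.
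- If the principal part is continuous in $\eta$ uniformly in $p$, a solution exists for $L<\sqrt2$. If $p$ enters the principal part additively, a solution exists for $L=\sqrt2$ as well.
- For every $L>\sqrt2$ and every bounded open set, there is an additive problem for the Laplacian, with a lower order term, that has no solution and no approximate solutions.

In fixed point form, we consider a self-map $F+G$ of a bounded closed convex subset of $L^2(0,1)$, with $G$ compact and $\|Fu-Fv\|_\infty\le\lambda\|u-v\|_2$. It has a fixed point if $\lambda\le\sqrt2$, and no larger constant will do. Krasnoselskii's theorem covers only $\lambda<1$. With $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$ the assertion fails already for $\lambda=1$, as the Kakutani-type map $x\mapsto(1-\|x\|,x_1,x_2,\dots)$ shows.

The range $L<\sqrt2$ comes from two familiar facts in the theory of measures of noncompactness (see [1]): orthonormal vectors are $\sqrt2$ apart, and the radius of a subset of $L^\infty$ is half its diameter. Our main contributions are the endpoint and the counterexamples. At the endpoint the operator can fail to be pseudomonotone or demiclosed. Thus the approach to functional dependence in [3] is unavailable, and so is the usual way of checking the closedness condition in the theorems on 1-set-contractions [10]. We use instead the connectedness of a branch of Galerkin solutions. Lipschitz maps without approximate fixed points were constructed on all noncompact closed convex sets by Lin and Sternfeld [8]. Our example shares with theirs the idea of a fan of segments along a separated sequence, but requires a different construction to reach the optimal constant.

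Section 2 contains the hypotheses and auxiliary results. The existence theorem (Theorem 6) is proved in Section 3, and the counterexamples (Theorems 8 and 9) are given in Section 4.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set. We give $H=H_0^1(\Omega)$ the scalar product $(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and identify $H^*$ with $H$. Let $K\subset H$ be nonempty, closed and convex, and let $\Lambda$ be a metric space. Given real functions $a_0,\dots,a_n$ on $\Lambda\times\Omega\times\mathbb R\times\mathbb R^n$, put $A=(a_1,\dots,a_n)$ and
$$(w,\mathcal A(p,u))=\int_\Omega A(p,x,u,\nabla u)\cdot\nabla w\,dx+\int_\Omega a_0(p,x,u,\nabla u)\,w\,dx .$$
The problem of [5] is to find
$$u\in K\quad\text{with}\quad\sup_{p\in P(u)}(w-u,\mathcal A(p,u))\ge0\quad\text{for all }w\in K.\tag{1}$$

We keep the numbering of [5], marking modified hypotheses with a prime. Pointwise conditions hold for $x$ outside a fixed null set.

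**(H1)** Each $a_j$ is measurable in $x$ and continuous in $(p,\eta,\xi)$.

**(H2)** $|a_j(p,x,\eta,\xi)|\le c(k(x)+|\eta|+|\xi|)$ for $j=0,\dots,n$, with $k\in L^2(\Omega)$.

**(H3′)** $(A(p,x,\eta,\xi)-A(p,x,\eta,\xi'))\cdot(\xi-\xi')\ge m|\xi-\xi'|^2$, with $m>0$.

**(H7′)** $P(u)=\{\Gamma(q,u):q\in Q(u)\}$. Here $M$ is a metric space, and $Q:K\to2^M$ is norm upper semicontinuous, has nonempty compact values, and maps bounded sets to relatively compact sets. The map $\Gamma:M\times K\to\Lambda$ satisfies
$$d(\Gamma(q,u),\Gamma(q',u'))\le d(q,q')+\ell\|u-u'\|.$$

**(H8)** There are $v_0\in K$ and a weakly compact set $B$ such that $\sup_{p\in P(u)}(v_0-u,\mathcal A(p,u))<0$ for $u\in K\setminus B$.

**(H10)** $|a_j(p,x,\eta,\xi)-a_j(p',x,\eta,\xi)|\le\theta_j(x)d(p,p')$ for $j=0,\dots,n$, with $0\le\theta_j\in L^2(\Omega)$.

We call these the *standing hypotheses*. A compact-valued, weakly upper semicontinuous $P$, as in [5], satisfies (H7′) with $Q=P$, $\Gamma(q,u)=q$ and $\ell=0$. A single-valued $\ell$-Lipschitz $P$ satisfies it with $M$ a point. Define
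$$\|\theta\|=\Big(\sum_{j=1}^n\|\theta_j\|_2^2\Big)^{1/2},\qquad L=\frac{\ell\,\|\theta\|}{m}.$$
The function $\theta_0$ does not enter $L$. We also consider two further conditions, of which the second implies the first.

**(E)** For a.e. $x$ and every $\xi$, the functions $A(p,x,\cdot,\xi)$, $p\in\Lambda$, are equicontinuous at each point.

**(S)** $A(p,x,\eta,\xi)=A_0(x,\eta,\xi)+F(p,x)$.

**Theorem 1** (Browder, Mas-Colell [9]). *Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:[a,b]\times X\to2^X$ have closed graph and nonempty convex values. Then $\{(t,x):x\in\Phi(t,x)\}$ has a connected subset meeting both $\{a\}\times X$ and $\{b\}\times X$.*

**Lemma 2.** *Let $Z$ be a metric space and let $h:Z\to[0,\infty)$ be continuous, with compact sublevel sets. If $h$ is unbounded on a connected set $D\subset Z$, there are $x_k\in Z$ with $h(x_k)\to\infty$ and $d(x_k,x_{k+1})\to0$.*

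*Proof.* For each $i\ge1$, cover $\{i-1\le h\le i\}$ by finitely many open subsets of $\{i-2<h<i+1\}$ of diameter less than $1/i$. The intersection graph of those sets that meet $D$ is infinite, connected and locally finite. By König's lemma it contains an infinite simple path. Choose a point in each set of this path. ∎

From now until the end of Section 3 the standing hypotheses are in force.

We may assume that $K$ is bounded. Indeed, intersect $K$ with a closed ball whose interior contains $B\cup\{v_0\}$. By (H8), a solution $u$ of the truncated problem lies in $B$. Testing with $u+t(w-u)$ for small $t>0$ shows that it solves (1).

We may then replace $M$ by the compact set $\overline{Q(K)}$. Let $\mathcal M$ be the compact space of Borel probability measures on $M$, with the Kantorovich metric $W$. For $\mu\in\mathcal M$ and $u\in K$ put
$$a_j[\mu,u]=\int_M a_j(\Gamma(q,u),\cdot,\cdot,\cdot)\,d\mu(q),\qquad \mathcal B(\mu,u)=\int_M\mathcal A(\Gamma(q,u),u)\,d\mu(q).$$
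The averaged coefficients are Carathéodory functions. They inherit (H2), (H3′) and, when these are assumed, (E) and (S). Moreover,
$$|a_j[\mu,u]-a_j[\mu',u']|\le\theta_j\,\big(W(\mu,\mu')+\ell\|u-u'\|\big).\tag{2}$$
Hence $\mathcal B$ is bounded and continuous. Since $Q$ is upper semicontinuous, the set $\{(\mu,u):\mu(Q(u))=1\}$ is closed.

**Lemma 3.** *There are $(\mu_k,u_k)\in\mathcal M\times K$ with $\mu_k(Q(u_k))=1$, $\|u_{k+1}-u_k\|\to0$ and*
$$\liminf_k\,(w-u_k,\mathcal B(\mu_k,u_k))\ge0\quad\text{for all }w\in K.\tag{3}$$
*Every norm cluster point of $(u_k)$ solves* (1).

*Proof.* Let $\{w_i\}$ be dense in $K$. For $t\in[i,i+1]$, $i\geq 1$, put
$$K_t=\operatorname{co}\{w_1,\dots,w_i,\ w_1+(t-i)(w_{i+1}-w_1)\}.$$
These sets increase continuously with $t$. Let $\mathcal C(u)=\{\mathcal B(\mu,u):\mu(Q(u))=1\}$. Let $Z$ consist of the pairs $(t,u)$ with $u\in K_t$ for which some $z\in\mathcal C(u)$ satisfies $(w-u,z)\ge0$ for all $w\in K_t$. The sets $Z\cap\{t\le i\}$ are compact.

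Fix $i\geq 2$, let $V$ be the span of $w_1,\dots,w_i$, and let $Y$ be a large closed ball in $V$. Denoting metric projections by $\Pi$, apply Theorem 1 on $K_i\times Y$ to
$$\Phi(t,u,z)=\{\Pi_{K_t}(u-z)\}\times\Pi_V\mathcal C(u),\qquad 1\le t\le i.$$
Since $K_1=\{w_1\}$, we obtain a connected subset of $Z$ containing $(1,w_1)$ and a point with $t=i$. The union of these sets is connected. Lemma 2 therefore gives $(t_k,u_k)\in Z$ with $t_k\to\infty$ and $\|u_{k+1}-u_k\|\to0$.

With the corresponding measures $\mu_k$, (3) holds for every $w_i$. It holds for all $w\in K$ because $\mathcal B$ is bounded.

If $(\mu_k,u_k)\to(\mu,u)$ along a subsequence, then $\mu(Q(u))=1$ and $(w-u,\mathcal B(\mu,u))\ge0$ for all $w\in K$. A supremum is at least an average, so $u$ solves (1). ∎

We fix this sequence. An *extracted sequence* is one of the form $(\nu_i,v_i)=(\mu_{k_i},u_{k_i})$ with $k_i\to\infty$, not necessarily monotonically. It has *type* $(v,r)$ if $v_i\rightharpoonup v$ and $\|v_i-v\|\to r$. This is the Hilbert space form of the types of Krivine and Maurey [6].

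**Lemma 4.** *Let $(\nu_i,v_i)$ be an extracted sequence of type $(v,r)$ with $r>0$.*

(a) *Then $L\ge1$.*

(b) *If* (E) *holds, then $L\ge\sqrt2$.*

(c) *Suppose that* (S) *holds and $L=\sqrt2$. Let $(\nu_i',v_i')$ be an extracted sequence of type $(v',r')$, $r'>0$, such that*
$$\limsup_i\big(\ell^{-1}W(\nu_i,\nu_i')+\|v_i-v_i'\|\big)<\frac{r+r'}{\sqrt2}.$$
*Then $(v_i-v)/r-(v_i'-v')/r'\to0$ in norm.*

*Proof.* In all three parts we may pass to subsequences. Assume that $\nu_i\to\nu$, and that $v_i\to v$ in $L^2$ and a.e. Put $e_i=(v_i-v)/r$ and take $w=v$ in (3). The term containing $a_0$ tends to zero by (H2), so (H3′) gives
$$mr\le-\int_\Omega f_i\cdot\nabla e_i+o(1),\qquad f_i=A[\nu_i,v_i](x,v_i,\nabla v).\tag{4}$$

(a) By (2), the $L^2$-distance from $f_i$ to $A[\nu,v](x,v_i,\nabla v)$ is at most $\ell r\|\theta\|+o(1)$. The latter functions converge in $L^2$, and $\nabla e_i\rightharpoonup0$. Thus $mr\le\ell r\|\theta\|$.

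(b) Put $g_i=A[\nu_i,v_i](x,v,\nabla v)$. These functions are dominated by a single element of $L^2$. By (E), (H2) and Vitali's theorem, $f_i-g_i\to0$ in $L^2$.

Pass to a subsequence with $|(e_i,e_l)|\le1/l$ for $i<l$. Then $\|v_i-v_l\|\le\sqrt2\,r+o(1)$ as $i,l\to\infty$. By (2), the components of $g_i$ satisfy
$$\limsup_i g_{ij}-\liminf_i g_{ij}\le2b_j\quad\text{a.e.},\qquad b_j=\ell r\theta_j/\sqrt2 .$$
Let $c_j\in L^2$ be the mean of these upper and lower limits, and let $h_{ij}$ be the truncation of $c_j-g_{ij}$ to $[-b_j,b_j]$. By dominated convergence, $g_i=c-h_i+o(1)$ in $L^2$. Now (4) yields
$$mr\le\int_\Omega h_i\cdot\nabla e_i+o(1),\qquad\|h_i\|_2\le\|b\|_2=mrL/\sqrt2,\tag{5}$$
which proves (b).

(c) When $L=\sqrt2$, (5) forces $h_i-mr\nabla e_i\to0$ in $L^2$ and $\|h_i\|_2\to\|b\|_2$. Since $(b_j-|h_{ij}|)^2\le b_j^2-h_{ij}^2$, also $|h_{ij}|\to b_j$ in $L^2$. Put $\hat\theta_j=\theta_j/\|\theta\|$, so that $b_j=mr\hat\theta_j$. There are thus measurable functions $s_{ij}$ with values $\pm1$ such that, in $L^2$,
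$$\partial_je_i=\hat\theta_js_{ij}+o(1),\qquad g_{ij}=c_j-mr\hat\theta_js_{ij}+o(1).$$
The same holds for the primed sequence.

By (S), the difference $D_{ij}=a_j[\nu_i,v_i]-a_j[\nu_i',v_i']$ depends only on $x$, and it differs from $g_{ij}-g_{ij}'$ by a function independent of $i$. Hence, for some $\tilde c_j\in L^2$,
$$D_{ij}=\tilde c_j+m\hat\theta_j(r's_{ij}'-rs_{ij})+o(1).$$
By (2) and the assumption, there is $\rho<r+r'$ such that $|D_{ij}|\le m\rho\hat\theta_j$ for large $i$. Integrate $D_{ij}$ against $\hat\theta_j(s_{ij}'-s_{ij})$, which tends weakly to zero. With $J_{ij}=\int_{\{s_{ij}\ne s'_{ij}\}}\hat\theta_j^2$, we get
$$2m(r+r')J_{ij}\le2m\rho J_{ij}+o(1).$$
Therefore $J_{ij}\to0$ for each $j$, that is, $e_i-e_i'\to0$. ∎

## 3. The existence result

For $L=\sqrt2$, types with $r>0$ are no longer excluded. We show that their rigidity, expressed by Lemma 4(c), still forces a sequence with vanishing steps to have a cluster point.

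**Lemma 5.** *If* (S) *holds and $L=\sqrt2$, then $(u_k)$ has a norm convergent subsequence.*

*Proof.* Suppose not. Let $R=\sup_k\|u_k\|$ and
$$\mathcal T=\{(v,r)\in H\times[0,\infty):\|v\|^2+r^2\le R^2\}.$$
The map $(v,r)\mapsto(v,\|v\|^2+r^2)$ identifies $\mathcal T$ with a closed subset of the product of a weakly compact ball and $[0,R^2]$. Thus $\mathcal T$ is a compact metric space, in which
$$(v_i,r_i)\to(v,r)\iff v_i\rightharpoonup v\ \text{ and }\ \|v_i-v\|^2+r_i^2\to r^2 .$$
If the difference of two sequences tends to zero in the norm of $H\times\mathbb R$, then so does their distance in $\mathcal T$.

Identify $v$ with $(v,0)$, and let $S$ be the set of cluster points of $(u_k)$ in $\mathcal T$. By assumption, $r>0$ on $S$. Since $r$ is upper semicontinuous, the sets $S_\delta=\{(v,r)\in S:r\ge\delta\}$ are compact.

(i) *For $\delta>0$, the topology of $S_\delta$ is the norm topology.*

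Let $(v_i,r_i)\to(v,r)$ in $S_\delta$. If the convergence is not in norm, we may assume that $r_i\to r_0\in[\delta,r)$.

For each $i$, take a subsequence of $(u_k)$ of type $(v_i,r_i)$ along which the measures converge. The iterated limit of the mutual distances of its terms is $\sqrt2\,r_i$. We can therefore choose two terms $w_i,w_i'$, with indices at least $i$, such that:

- both are within $1/i$ of $(v_i,r_i)$ in $\mathcal T$;
- their measures are within $1/i$ of each other;
- $\big|\,\|w_i-w_i'\|-\sqrt2\,r_i\big|<1/i$.

The extracted sequences $(w_i)$ and $(w_i')$ both have type $(v,r)$, and $\|w_i-w_i'\|\to\sqrt2\,r_0<2r/\sqrt2$. Lemma 4(c) gives $w_i-w_i'\to0$, contradicting $r_0\ge\delta$.

Call a nonempty closed set $X\subset S$ *descending* if, whenever $(v,r)\in X$ and $0<\delta<r$, some continuum in $X\cap S_\delta$ contains both $(v,r)$ and a point with second coordinate $\delta$.

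(ii) *If $(v_l)$ is an extracted sequence with $\|v_{l+1}-v_l\|\to0$, then its cluster set $X$ in $\mathcal T$ is descending.*

Let $(v_{l_i})$ have type $(v,r)$, let $0<\delta<r$, and put $e_i=(v_{l_i}-v)/r$. Then $e_i\rightharpoonup0$, $\|e_i\|\to1$ and $(v_{l_i},e_i)\to r$.

For large $i$, let $I_i$ be the longest interval of indices ending at $l_i$ on which $(v_l,e_i)\ge\delta$. Since $e_i\rightharpoonup0$, we have $\min I_i\to\infty$. Since the steps tend to zero, $(v_{\min I_i},e_i)\to\delta$.

The finite sets $\{(v_l,0,(v_l,e_i)):l\in I_i\}$ lie in a compact part of $\mathcal T\times\mathbb R$, and they are chains whose steps tend uniformly to zero. Along a subsequence they converge in the Hausdorff metric to a continuum $D$. It contains $(v,r,r)$ and a point with third coordinate $\delta$.

For each $(w,s,c)\in D$ there are $w_i\in\{v_l:l\in I_i\}$ of type $(w,s)$ with $(w_i-w,e_i)\to c$. Hence $\delta\le c\le s$ and $(w,s)\in X\cap S_\delta$. By (i), the function $\kappa=c/s$ is continuous on $D$. It suffices to prove that $\kappa\equiv1$, for then the projection of $D$ to $\mathcal T$ is the required continuum.

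If $\kappa\not\equiv1$, connectedness gives points $(w^a,s^a,c^a)\in D$, $a=1,2,\dots$, with distinct values $\kappa^a\to1$. Take corresponding sequences $(w_i^a)_i$. After a diagonal extraction in $i$, their measures converge to limits $\nu^a$. After an extraction in $a$, the triples $(w^a,s^a,\nu^a)$ converge, with $w^a$ converging in norm by (i). Moreover,
$$\lim_i\|w_i^a-w^a-s^ae_i\|^2=2(s^a)^2(1-\kappa^a)\longrightarrow0\qquad(a\to\infty).$$
For the pair $(w_i^a)_i$, $(w_i^{a+1})_i$, the upper limit in Lemma 4(c) therefore tends to zero as $a\to\infty$, whereas $s^a+s^{a+1}\ge2\delta$. For large $a$ that lemma applies. Taking scalar products with $e_i$ gives $\kappa^a=\kappa^{a+1}$, a contradiction.

(iii) *There is a minimal descending set.*

By (ii), $S$ is descending. Let $\{X_\alpha\}$ be a chain of descending sets. Its intersection is nonempty and closed. Take $(v,r)$ in the intersection and $0<\delta<r$. The components of $(v,r)$ in the sets $X_\alpha\cap S_\delta$ form a chain of continua. Each meets the set of points of $S_\delta$ with second coordinate $\delta$, which is compact by (i). Their intersection is a continuum meeting that set. Thus $\bigcap X_\alpha$ is descending, and Zorn's lemma applies.

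(iv) *No descending set is minimal.*

Let $X$ be descending. In the norm metric, $1/r$ is continuous on $X$, and its sublevel sets are compact by (i). It is unbounded on the union of the continua through a fixed point of $X$ given by the definition. By (i), this union is connected in norm.

Lemma 2 gives $(v_l,r_l)\in X$ with $r_l\to0$ and $\|v_{l+1}-v_l\|\to0$. Choose $k_l\ge l$ with $\|u_{k_l}-v_l\|\le2r_l$. The extracted sequence $(u_{k_l})$ has vanishing steps and the same cluster set $X'\subset X$ as $(v_l,r_l)$. By (ii), $X'$ is descending.

By Baire's theorem, one of the closed sets $X\cap S_{1/i}$ contains a nonempty relatively open subset $U$ of $X$. Since $r_l\to0$, the points $(v_l,r_l)$ eventually avoid $U$. So $X'\cap U=\emptyset$, and $X'\neq X$.

Statements (iii) and (iv) contradict each other. ∎

**Theorem 6.** *Under the standing hypotheses, problem* (1) *has a solution in each of the following cases:*

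(a) $L<1$;

(b) (E) *holds and $L<\sqrt2$;*

(c) (S) *holds and $L\le\sqrt2$.*

*Proof.* Some subsequence of $(u_k)$ has a type $(v,r)$. In cases (a) and (b), Lemma 4 gives $r=0$. Case (c) reduces to (b) unless $L=\sqrt2$, when Lemma 5 applies. In every case $(u_k)$ has a norm cluster point, and Lemma 3 finishes the proof. ∎

For strongly monotone principal parts, the case $\ell=0$ contains Theorem 8 of [5].

## 4. Sharpness of the constants

In both counterexamples $K=\Lambda=H$ and $P(u)=\{u\}$, and the functions $A-\xi$ and $a_0$ are bounded and independent of $\xi$. Hence $m=\ell=1$, $L=\|\theta\|$, and (1) is the equation $\mathcal A(u,u)=0$. Conditions (H2), (H3′), (H7′) and (H8), with $v_0=0$, are automatic.

The remaining hypotheses of [5], apart from weak upper semicontinuity, hold too. Indeed, (H3)–(H6) there are immediate, and (H9) follows from (H10). The only difference is that we allow $\theta_j$ to vanish, which is used in Theorem 9.

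Put $\|u\|_*=\sqrt{n|\Omega|}\,\max_j\|\partial_ju\|_\infty$, so that $\|u\|\le\|u\|_*$.

**Lemma 7.** *For every $\varepsilon>0$ there are orthonormal $z_1,z_2\in C_c^\infty(\Omega)$ and a curve $e:\mathbb R\to\{z_1,z_2\}^\perp$, Lipschitz for $\|\cdot\|_*$, such that*
$$\|e(\sigma)\|=1,\qquad\|e(\sigma)\|_*\le1+\varepsilon,\qquad(e(\sigma),e(\tau))=0\ \text{ if }|\sigma-\tau|\ge1 .$$

*Proof.* We use the standard pyramid construction (see [4]). By Vitali's covering theorem, a bounded open set $U$ is, up to a null set, a disjoint union of $\ell^1$-balls $\{|x-x_0|_1<\rho\}$. Placing $\rho-|x-x_0|_1$ on each ball gives a function in $H_0^1(U)$ whose partial derivatives are all $\pm1$ a.e. It is affine on each of countably many open simplices that fill $U$ up to a null set.

Repeat the construction inside every simplex to get a second function, and so on. The resulting functions are orthogonal, because each new gradient has mean zero on the simplices where the earlier gradients are constant.

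Cut $\Omega$ by parallel hyperplanes into open sets $\Omega_0,\dots,\Omega_N$ of equal measure, $N\ge2$. Choose $z_1,z_2$ supported in $\Omega_N$. By the above there are orthogonal functions $\psi_k$, $k\in\mathbb Z$, vanishing outside $\Omega_{k\bmod N}$ and with $|\partial_j\psi_k|=1$ a.e. on that set. Put
$$\chi(t)=\sin\big(\tfrac\pi2\min\{t,1,N-t\}_+\big),\qquad e(\sigma)=\Big(\frac{N+1}{(N-1)n|\Omega|}\Big)^{1/2}\sum_k\chi(N\sigma-k)\psi_k .$$
Since $\sum_k\chi(t-k)^2=N-1$, we have $\|e(\sigma)\|=1$. Only indices $k\in(N\sigma-N,N\sigma)$ occur, which gives the orthogonality and the Lipschitz property. These indices are distinct modulo $N$, so $\|e(\sigma)\|_*^2\le(N+1)/(N-1)$. Take $N$ large. ∎

**Theorem 8.** *For every nonempty bounded open $\Omega\subset\mathbb R^n$ and every $L_0>\sqrt2$ there are data satisfying the standing hypotheses and* (S), *with constant $\theta_j$ and $L=L_0$, for which* (1) *has no solution. In fact $K=\Lambda=H$, $P(u)=\{u\}$ and*
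$$\inf_{u\in H}\|\mathcal A(u,u)\|>0.$$

*Proof.* Choose $\varepsilon>0$ with $\lambda:=\sqrt2(1+\varepsilon)^2<L_0$. Apply Lemma 7 and let $V=\{z_1,z_2\}^\perp$. We first build a fixed point free map of $\mathbb C\times V$, in which the complex variable turns an infinite star of orthogonal segments.

(i) *Construction.* Let $\bar v$ be the projection of $v\in V$ onto the closed ball of radius $2$ about $0$. For $\sigma\in\mathbb R$ put
$$c_\sigma(v)=(1+\varepsilon)(\bar v,e(\sigma))+\varepsilon(1-|\sigma|)_+,\qquad \gamma_\sigma(v)=\Big(\inf_{k\in\mathbb Z\setminus\{0\}}\big(c_\sigma(v)-c_{\sigma+k}(v)\big)\Big)_+ .$$
For $y\in\mathbb C\setminus\{0\}$ let $\Sigma(y)=\{\sigma:y=|y|\exp(2\pi\mathrm i\sigma)\}$, a coset of $\mathbb Z$. For $\sigma\in\Sigma(y)$ put
$$t_\sigma(y,v)=\min\{\gamma_\sigma(v),\ 2\sigma,\ 2,\ 4|y|-2\}_+ .$$
At most one $\sigma\in\Sigma(y)$ has $\gamma_\sigma(v)>0$. The function
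$$g(\sigma,t)=\mathrm i\exp(\mathrm i\pi t)\Big[1+\min\{1,2t\}\big(\exp(2\pi\mathrm i(\sigma-1)_+)-1\big)\Big]$$
is Lipschitz on $\mathbb R\times[0,2]$, with $|g|\le1$ and $g(\sigma,0)=\mathrm i$. Define
$$T(y,v)=\sum_{\sigma\in\Sigma(y)}t_\sigma e(\sigma),\qquad G(y,v)=\mathrm i+\sum_{\sigma\in\Sigma(y)}\big(g(\sigma,t_\sigma)-\mathrm i\big).$$
For $|y|\le1/2$ these equal $0$ and $\mathrm i$, and we use the same values at $y=0$. Clearly $\|T\|_*\le2(1+\varepsilon)$ and $|G|\le1$.

(ii) *Lipschitz estimates.* Fix $y\neq 0$ and let $\Delta=\sqrt2(1+\varepsilon)\|v-v'\|$. For distinct $\sigma,\tau\in\Sigma(y)$ we have $\|e(\sigma)-e(\tau)\|=\sqrt2$. So $c_\sigma-c_\tau$ changes by at most $\Delta$ when $v$ is replaced by $v'$, and the same holds for $\gamma_\sigma$. If $\gamma_\sigma(v)>0$ and $\gamma_\tau(v')>0$ with $\sigma\ne\tau$, then
$$\gamma_\sigma(v)+\gamma_\tau(v')\le(c_\sigma-c_\tau)(v)-(c_\sigma-c_\tau)(v')\le\Delta .$$
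In all cases, therefore, $\sum_\sigma|t_\sigma(y,v)-t_\sigma(y,v')|\le\Delta$.

Since $\|\bar v\|\le2$, the function $\gamma_\sigma(v)$ is Lipschitz in $\sigma$, uniformly in $v$. On $\{|y|>1/4\}$ the local branches of $\Sigma(y)$ have a common Lipschitz constant. When two nearby values of $y$ are compared, at most two branches contribute. Consequently $G$ is Lipschitz and, for some $C$,
$$\|T(y,v)-T(y',v')\|_*\le\lambda\|v-v'\|+C|y-y'| .\tag{6}$$

(iii) *The system $y=G(y,v)$, $v=T(y,v)$ has no solution.*

If $v=0$, all $t_\sigma$ vanish, so $y=\mathrm i$. But then $1/4\in\Sigma(y)$ and $\gamma_{1/4}(0)=\varepsilon/2$. Thus $t_{1/4}>0$, a contradiction.

Otherwise $v=te(\sigma)$, where $\sigma\in\Sigma(y)$, $\sigma>0$ and $0<t=t_\sigma\le2$. Direct computation gives $\gamma_\sigma(v)=(t+\varepsilon(t-\beta))_+$, where
$$\beta=2\sigma-1\quad\text{if }\sigma\le1,\qquad\beta=1-\operatorname{dist}(\sigma,\mathbb Z)\in[\tfrac12,1]\quad\text{if }\sigma>1 .$$
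From $t\le\gamma_\sigma(v)$ we get $t\ge\beta$. In particular, $t\ge1/2$ if $\sigma>1$. In both cases it follows that
$$y=g(\sigma,t)=\exp\big(2\pi\mathrm i(\tfrac14+\tfrac t2+(\sigma-1)_+)\big).$$
Hence $|y|=1$ and, as $\sigma\in\Sigma(y)$, the number $\omega=\frac14+\frac t2-\min\{\sigma,1\}$ is an integer.

On the other hand, $t=\min\{\gamma_\sigma(v),2\min\{\sigma,1\}\}$. If $t=2\min\{\sigma,1\}$, then $\omega=1/4$. If $t=\gamma_\sigma(v)$, then $t=\beta$ and $-1/2\le\omega\le-1/4$. Both are impossible.

(iv) *The function $\mathcal R(y,v)=|y-G(y,v)|+\|v-T(y,v)\|$ has positive infimum.*

Suppose that $\mathcal R(y_k,v_k)\to0$. Since $\mathcal R$ is Lipschitz, we may replace $v_k$ by $T(y_k,v_k)$. For large $k$ the points then have the form
$$\big(\rho\exp(2\pi\mathrm i\sigma),\,te(\sigma)\big),\qquad\rho,t\in[0,2],\quad\sigma\ge0 .$$
At such a point with $\sigma\ge1$, we have $c_\sigma=(1+\varepsilon)t$, and $c_\tau=\varepsilon(1-|\tau|)_+$ for the other $\tau\in\sigma+\mathbb Z$. So $t_\tau$ can be positive only when $\tau$ is $\sigma$ or its fractional part. These two amplitudes, and $g(\sigma,\cdot)$, do not change when $\sigma$ is replaced by $\sigma+1$. By orthogonality, neither does $\mathcal R$.

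We may thus assume that $\sigma\le2$. Compactness now gives a zero of $\mathcal R$, contrary to (iii).

(v) *The coefficients.* Choose $D\ge1$ with $\lambda^2+C^2/D^2\le L_0^2$, and put $Jy=D(\operatorname{Re}y\,z_1+\operatorname{Im}y\,z_2)$. Write each $p\in H$ as $Jy+v$ with $v\in V$, and define
$$A(p,x,\eta,\xi)=\xi-\nabla T(y,v)(x),\qquad a_0(p,x,\eta,\xi)=\operatorname{div}\nabla\big(JG(y,v)\big)(x).$$
The values of $T$ are finite combinations of the countably many $\psi_k$, so the estimates above hold pointwise outside one null set.

We have $\|p-p'\|^2=D^2|y-y'|^2+\|v-v'\|^2$. By (6) and the Cauchy–Schwarz inequality, (H10) holds with $\theta_j=L_0/\sqrt{n|\Omega|}$ for $j\ge1$ and with some constant $\theta_0$. Hence (H1) and (S) hold, and $L=L_0$. Finally, for $u=Jy+v$,
$$\mathcal A(u,u)=J\big(y-G(y,v)\big)+\big(v-T(y,v)\big).$$
The two summands are orthogonal, so (iv) completes the proof. ∎

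Without (E), even the value $L=1$ is not admissible.

**Theorem 9.** *On $\Omega=(-1,2)$ there are data satisfying the standing hypotheses with $L=1$ for which* (1) *has no solution.*

*Proof.* Let $I=(0,1)$. For $l\ge0$, let $d_l(p)$ be the $L^2(I)$-distance of the derivative $p'$ from the step functions on $2^l$ equal subintervals of $I$. Put
$$t_l(p)=\min\{1,2^{-l}+d_l(p)\},\qquad\delta_l=2^{-l}/100,\qquad\kappa_l=8^{-l-1}\delta_l .$$
Each $t_l$ is $1$-Lipschitz on $H$, and $t_l(p)\to0$ for fixed $p$.

Take Lipschitz functions $\chi_l:\mathbb R\to[0,1]$ that vanish outside $(l,l+1)$ and equal $1$ on $[l+\delta_l,l+1-\delta_l]$. Put $b_l(x,\eta)=\chi_l(x+1/\eta)$ for $\eta>0$, and $b_l(x,\eta)=0$ for $\eta\le0$. On $\bar I\times\mathbb R$ the function $b_l$ vanishes for $\eta\le1/(l+1)$, so it has a finite Lipschitz constant $C_l$ there.

Choose sawtooth functions $\psi_l\in H$, vanishing outside $I$, with $|\psi_l'|=1$ a.e. on $I$ and so small that
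$$2\sum_{l\ge k}(1+3C_l)\|\psi_l\|_\infty\le\kappa_k\qquad(k\ge0).\tag{7}$$
Fix $w\in C_c^\infty(\Omega)$ with $w=1$ on $I$, and define
$$f(p,x,\eta)=\sum_{l}t_l(p)\,b_l(x,\eta)\,\psi_l'(x),\qquad G(p)=\tfrac14-\min\{1,\|p'\|_{L^2(I)}\},$$
$$A=\xi-f(p,x,\eta),\qquad a_0=G(p)\,w''(x).$$
At most one term of the sum is nonzero. Hence $|f|\le1$, and (H10) holds with $\theta_1$ the indicator function of $I$, so $L=1$. For $\eta>0$ only indices $l>1/\eta-1$ contribute. Since $t_l(p)\to0$, the function $f$ is continuous also at $\eta=0$, and (H1) holds.

Suppose that $u$ is a solution. Put $z=G(u)$, $v=u-zw$ and $\varphi(x)=f(u,x,u(x))$. The equation says that
$$v'=\varphi-c,\qquad c=\tfrac13\int_I\varphi .$$
On $I$ we have $u=z+v$ and $|u'|\le2$. Let $\zeta=\max_{\bar I}u$ and $\alpha=\|u'\|_{L^2(I)}$.

If $\zeta\le0$, then $\varphi=0$, $v=0$ and $\alpha=0$. This gives $\zeta=z=1/4$, which is absurd. So $\zeta>0$. Let $k=\lfloor1/\zeta\rfloor$.

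Only indices $l\ge k$ occur in $\varphi$, and $x\mapsto b_l(x,u(x))$ is $3C_l$-Lipschitz on $I$. Integration by parts and (7) give $|\int_0^x\varphi|\le\kappa_k/2$ for all $x$. Hence $|c|\le\kappa_k$ and $\|v\|_\infty\le\kappa_k$. Since $\zeta>1/(k+1)$, it follows that on $I$
$$\zeta/2\le\zeta-2\kappa_k\le u\le\zeta,\qquad 0\le1/u-1/\zeta\le4(k+1)^2\kappa_k\le\delta_k .$$
Thus only $l=k,k+1,k+2$ occur. For these $l$, the means of $u'$ over the $2^l$ subintervals have modulus at most $2^{k+3}\kappa_k\le\delta_k$. So $d_l(u)\ge\alpha-\delta_k$, and
$$t_l(u)\ge t:=\min\{1,\alpha+24\delta_k\}.$$
The set of $x\in I$ with $\operatorname{dist}(x+1/\zeta,\mathbb Z)<2\delta_k$ has measure $4\delta_k$. Outside it, one of the $b_l(x,u(x))$ equals $1$, so $|\varphi|\ge t$ a.e. there. Therefore
$$\alpha\ge\int_I|u'|\ge t-5\delta_k .$$
This forces $t=1$, so $\alpha\ge0.95$ and $z\le-0.7$. But then $\zeta\le z+\kappa_k<0$, a contradiction. ∎

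**Corollary 10.** *Let $C\subset L^2(0,1)$ be nonempty, bounded, closed and convex. Let $F,G:C\to L^2(0,1)$ satisfy $(F+G)(C)\subset C$, where $G$ is continuous with relatively compact range and*
$$\|Fu-Fv\|_\infty\le\lambda\|u-v\|_2 .$$
*If $\lambda\le\sqrt2$, then $F+G$ has a fixed point. For every $\lambda>\sqrt2$ there are such maps on a ball, with $G$ Lipschitz and taking values in a plane, for which $\inf_{u\in C}\|u-Fu-Gu\|_2>0$.*

*Proof.* In Lemmas 3–5 take $H=L^2(0,1)$, $K=C$, $\mathcal M$ a point and $\mathcal B(u)=u-Fu-Gu$. Put $n=m=\theta_1=1$ and $\ell=\sqrt2$, and replace $\nabla$ by the identity. The compactness of $G$ gives (4) with $f_i=g_i=-Fv_i$. These functions have a common $L^2$ majorant because $C$ is bounded, and the hypothesis on $F$ takes the place of (2).

The proofs are otherwise unchanged. They give $u\in C$ with $(w-u,u-Fu-Gu)\ge0$ for all $w\in C$. Now take $w=Fu+Gu$.

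For the second assertion use Theorem 8 with $\Omega=(0,1)$. Differentiation identifies $H$ with the functions of mean zero, and $\|\cdot\|_*$ with $\|\cdot\|_\infty$. Precompose the maps $T$ and $JG$ of that proof with the orthogonal projection onto this subspace, and restrict them to a large ball. ∎

*Remark 11.* Pseudomonotonicity can indeed fail in Theorem 6(c). The pyramid construction gives an orthonormal sequence $(\varphi_k)$ in $H$ with $\|\varphi_k\|_*=1$. Put
$$T(p)=(\sqrt2-1-\sqrt2\|p\|)_+\,\varphi_1+\sum_k(1-\sqrt2\|p-\varphi_k\|)_+\,\varphi_k .$$
The terms are nonzero on pairwise disjoint open balls, so $\|Tp-Tp'\|_*\le\sqrt2\|p-p'\|$. The data $A=\xi-\nabla T(p)(x)$, $a_0=0$, $P(u)=\{u\}$ therefore satisfy (S) with $L=\sqrt2$. The operator $u\mapsto u-Tu$ vanishes on the weakly null sequence $(\varphi_k)$ but not at $0$. It is thus neither demiclosed nor pseudomonotone.

We have not decided whether $L=\sqrt2$ is admissible under (E) alone, or whether a larger constant is admissible when $a_0=0$ and $A$ does not depend on $\eta$.
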